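# Exact Asymptotic Rates of Mehrotra-Type Steps from the Central Path in Symmetric Cone Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far Mehrotra-type correctors can lower the coefficient $\sqrt r$ in the $O(\sqrt r\log\varepsilon^{-1})$ iteration bound for symmetric cone optimization (SCO), for methods that return to the central path after each step. Centering steps are not counted. Let $r$ be the rank of the cone, $d$ the largest rank of an irreducible factor, and $\kappa_p=(r(1+\log d)^{p-1})^{1/(p+1)}$. With $p-1$ correctors, $O(\kappa_p\log\varepsilon^{-1})$ Taylor steps suffice, up to an unestimated additive term that depends only on the cone and on $p$. For fixed $p$ and large $r$, every nonpolyhedral symmetric cone carries a single problem that attains this order as $\varepsilon\to0$. Thus one corrector gives exactly the order $(r\log d)^{1/3}$. If each direction has its own step length and $d$ is large in terms of $p$, the exact order is $\kappa_p$ for odd $p$ and $\kappa_{p+1}$ for even $p$.

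## Keywords

Interior-Point Algorithm, Mehrotra-Type Corrector, Lower Bound, Symmetric Cone Programming, Exponential Sums

## 1. Introduction

A Mehrotra-type interior-point method [1] factors one Newton system and uses it to compute a predictor and one or more correctors. On the central path, these directions are Taylor coefficients of the path. Such higher-order methods were analyzed by Monteiro, Adler and Resende [2], Zhang and Zhang [3], and Hung and Ye [4]. None of their bounds goes below the square-root bound of first-order methods.

Ai and Zhang [5] reached the square-root bound in a wide neighborhood by giving separate step lengths to two parts of the Newton direction. Liu *et al.* [6] added a damped corrector. Sayadi Shahraki and Mahdavi-Amiri [7] extended this method to symmetric cones of rank $r$, added a second corrector, and obtained $O(\sqrt r\log\varepsilon^{-1})$ iterations for both variants. Their analysis shows that correctors do no harm. It leaves open how much correctors can gain.

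The classical lower bounds concern linear optimization [8]-[10]. They do not determine the rate on a fixed problem as $\varepsilon\to0$, since predictor-corrector methods eventually converge quadratically on a linear program [11]. For semidefinite optimization, Basu and Mohammad-Nezhad [12] showed that the central path becomes analytic at its limit after a substitution $\mu\mapsto\mu^\rho$. Mohammad-Nezhad, Sampourmahani and Terlaky [13] obtained superlinear convergence, under a regularity condition, for predictors of order at least $\rho$. However, $\rho$ depends on the problem.

Here, we fix the order $p$ first and ask for the worst problem. As in the Mizuno-Todd-Ye scheme [14], every step is followed by centering. With $\kappa_p$ as in the abstract, we prove the following.

1) Taylor steps of order $p$ need $O(\kappa_p\log\varepsilon^{-1})$ iterations, plus a term depending only on the cone and on $p$. For even $p$, separate step lengths and the wide neighborhood lower $\kappa_p$ to $\kappa_{p+1}$ (Theorem 5).

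2) The damped corrector of [7] does not achieve this gain. On one problem over each nonpolyhedral cone with $r\ge3$, a step of [7] from any central point removes only a fraction $O(r^{-1/2})$ of the gap (Theorem 7).

3) For fixed $p$, the Taylor bound is optimal on every nonpolyhedral symmetric cone of large rank. When $d$ is large in terms of $p$, the bound for separate step lengths is optimal too. This last lower bound also holds for arbitrary polynomial arcs of degree $p$ in the narrow neighborhood (Theorem 11).

The upper bound rests on the fact that, outside boundedly many scales, every central path is close to an orbit of a one-parameter group. For the lower bounds, we construct central paths that are exactly such orbits. The logarithm in $\kappa_p$ is the counterpart of the logarithm in the Markov inequality of Nevai and Totik [15] for the weight $e^{-|t|}$. Using many identical constraints to push the path toward the boundary is an idea of Deza, Nematollahi and Terlaky [9].

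## 2. Preliminaries

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$, with identity $\mathbf e$, cone of squares $\mathcal K$, inner product $\langle x,s\rangle=\operatorname{Tr}(x\circ s)$ and quadratic representation $Q$. Let $d$ be the largest rank of its simple components. The cone is nonpolyhedral exactly when $d\ge2$. We put

$$\omega=1+\log d,\qquad \kappa_p=(r\omega^{p-1})^{1/(p+1)},$$

and note that $\omega^2\le2r$. The letters $C,c$ denote positive absolute constants, and $C_p,c_p$ depend only on $p$. Their values may change between occurrences.

We use the following facts from [16].

- We have $Q(Q(a)b)=Q(a)Q(b)Q(a)$. For $a\succ0$, the map $Q(a)$ is an automorphism of $\mathcal K$ with operator norm $\lambda_{\max}(a)^2$. It preserves each component and multiplies its determinant by a positive constant.
- A simple algebra of rank $j\ne2$ has dimension at most $3j^2$. In rank 2, the determinant is a Lorentzian quadratic form.
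- A simple algebra of rank $j$ contains the real symmetric matrices $\mathbb S^j$ as a subalgebra with the same identity and trace. Hence $\mathcal J$ contains $\mathbb S^D\oplus\mathbb R^{r-D}$ in this way for each $D\le d$.

In a semialgebraic family of subsets of $\mathbb R$, the number of connected components is bounded [17]. Consequently, a semialgebraic family of differentiable functions of one variable has a bounded number of monotonicity intervals.

**Lemma 1.** *Let $f(t)=\sum_{j=1}^N f_je^{\lambda_jt}$ with $\lambda_j\in[-1,1]$. Then, for complex $t$ with $|t|\le1/2$, we have:*

$$|f(t)|\le CN\int_{\mathbb R}|f(u)|e^{-2|u|}\,du .$$

*Proof.* For $|\operatorname{Re}\lambda|\le2$, put $w_j=\pi(\lambda-\lambda_j)/12$. Since $|\operatorname{Re}w_j|\le\pi/4$, we have $|\tan w_j|\le1$ and

$$|1+\tan^2w_j|=|\cos w_j|^{-2}\le4e^{-\pi|\operatorname{Im}\lambda|/6}.$$

As $\pi/6>1/2$, the holomorphic function

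$$\Psi(\lambda)=e^{\lambda t}\Big(1-\prod_{j=1}^N(-\tan^2w_j)\Big)$$

is bounded by $CNe^{-c|\operatorname{Im}\lambda|}$ on this strip. Thus

$$K(u)=\frac1{2\pi}\int_{\mathbb R}\Psi(\xi+iy)e^{-(\xi+iy)u}\,dy$$

does not depend on $\xi\in[-2,2]$. Taking $\xi=\pm2$ gives $|K(u)|\le CNe^{-2|u|}$. Fourier inversion gives $\int K(u)e^{\lambda_ju}du=\Psi(\lambda_j)=e^{\lambda_jt}$. Hence $f(t)=\int K(u)f(u)\,du$. □

## 3. The SCO Problem and Steps from the Central Path

We consider the pair

$$\min\{\langle\bar c,x\rangle:\mathcal Ax=\bar b,\ x\in\mathcal K\},\qquad \max\{\langle\bar b,y\rangle:\mathcal A^*y+s=\bar c,\ s\in\mathcal K\},$$

and assume that both problems are strictly feasible. We omit $y$ and write $z=(x,s)$, $\mathcal L=\ker\mathcal A$, $\mu_z=\langle x,s\rangle/r$ and $w=Q(x^{1/2})s$. The central point $z(\mu)=(x(\mu),s(\mu))$ is the unique strictly feasible point with $s=\mu x^{-1}$. It is analytic in $\mu$.

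The narrow neighborhood and the wide neighborhood of [5], [7] are the following sets of strictly feasible points:

$$\mathcal N_2(\delta)=\{z:\|w-\mu_z\mathbf e\|<\delta\mu_z\},\qquad \mathcal N(\tau,\beta)=\{z:\|(\tau\mu_z\mathbf e-w)^+\|\le\beta\tau\mu_z\}.$$

As in [7], we take $\tau\le1/4$. Then $\mathcal N(\tau,\beta)$ contains every strictly feasible point with $s\succeq\frac14\mu_zx^{-1}$, and so it contains $\mathcal N_2(1/4)$.

To *normalize at $\mu$* is to apply $Q(x(\mu)^{-1/2})$ to $x$ and $\mu^{-1}Q(x(\mu)^{1/2})$ to $s$. Up to scalars, this is the Nesterov-Todd (NT) scaling. It preserves the neighborhoods and sends $z(\mu)$ to $z(1)=(\mathbf e,\mathbf e)$. A normalized problem is determined by $\mathcal L$, since its constraints are $x\in\mathbf e+\mathcal L$ and $s\in\mathbf e+\mathcal L^\perp$. Its feasible points satisfy $\langle x-\mathbf e,s-\mathbf e\rangle=0$, that is,

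$$\operatorname{Tr}x+\operatorname{Tr}s=r(1+\mu_z).\tag{1}$$

Let $z\in\mathcal N_2(1/4)$, normalize at $\mu_z$, and put $\rho=\|\mathbf e-x^{-1}\|$. Then

$$\frac{\rho^2}{1+\rho}\le\langle x-\mathbf e,\mathbf e-x^{-1}\rangle=\langle x-\mathbf e,s-x^{-1}\rangle\le\rho\|w-\mathbf e\|.$$

Hence $\rho\le\frac43\|w-\mathbf e\|<\frac13$. In the original coordinates, this gives

$$\tfrac12x(\mu_z)\preceq x\preceq2x(\mu_z).\tag{2}$$

At a normalized central point, the predictor $\Delta_1$ and the correctors $\Delta_2,\Delta_3,\dots$ are the elements of $\mathcal L\times\mathcal L^\perp$ given by

$$\Delta_1x+\Delta_1s=-\mathbf e,\qquad \Delta_jx+\Delta_js=-\sum_{i=1}^{j-1}\Delta_ix\circ\Delta_{j-i}s.\tag{3}$$

These systems share one coefficient matrix, and $\Delta_2$ is Mehrotra's corrector. After undoing the normalization, $\Delta_j$ is the coefficient of $\alpha^j$ in $z((1-\alpha)\mu)$.

A *step of order $p$* from $z(\mu)$ ends at

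$$z(\mu)+a_1\Delta_1+\dots+a_p\Delta_p,\qquad a\in\mathbb R^p.\tag{4}$$

By orthogonality, it multiplies the gap by $1-a_1$. We call the step *feasible* if its endpoint is feasible. The *Taylor step* $z_p(\mu,\alpha)$ is the case $a_j=\alpha^j$. Taylor polynomials of degree $p$ in any other parametrization of the path also have the form (4).

At a central point, the positive part of the right-hand side in [7] vanishes. Both algorithms of [7] then take a step of order 2 with

$$a_1\ge0,\qquad a_2=\theta'a_1,\qquad(\mathbf e+\theta'\Delta_1x)\circ(\mathbf e+\theta'\Delta_1s)\in\mathcal K.\tag{5}$$

Here $\theta'=(1-\tau)\theta$, where $\theta\in(0,1]$ is the damping factor defined by equation (8) of [7].

## 4. A Predictor-Corrector Algorithm and Its Convergence Analysis

Let $\bar\alpha=c_0\max\{\kappa_p^{-1},r^{-3/(p+1)}\}$, where the small absolute constant $c_0$ is fixed in Lemma 3.

**Algorithm 1.** The method with $p-1$ correctors.

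Inputs: a central point $z(\mu^0)$ and an accuracy $0<\varepsilon<r\mu^0$.

**Step 0:** Set $\mu:=\mu^0$.

**Step 1:** If $r\mu\le\varepsilon$, stop.

**Step 2:** Compute $\Delta_1,\dots,\Delta_p$ at $z(\mu)$.

**Step 3:** Let $z:=z_p(\mu,\bar\alpha)$. If $z\notin\mathcal N_2(1/4)$, let $z:=z_1(\mu,1/(4\sqrt r))$.

**Step 4:** Set $\mu:=\mu_z$, move from $z$ to $z(\mu)$, and go to Step 1.

The short step in Step 3 always ends in $\mathcal N_2(1/8)$. Indeed, $\Delta_1x$ and $\Delta_1s$ share a Jordan frame and $\|\Delta_1x\|^2+\|\Delta_1s\|^2=r$. So the normalized endpoint is strictly feasible, with $\|w-\mu_z\mathbf e\|\le1/32$ and $\mu_z\ge3/4$.

We call $\mu$ *regular* if $z_p(\mu,\alpha)\in\mathcal N_2(1/8)$ whenever $|\alpha|\le\bar\alpha$. We call a central path *exponential* if each simple component of $x(e^t)$ and of $s(e^t)$ is a sum of at most $3d^2$ terms $e^{\lambda t}v$, with $\lambda$ real and $v$ constant. Normalization preserves this property.

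**Lemma 2.** *For a normalized exponential path and complex $\mu$, we have:*

1) $\|x(\mu)-\mathbf e\|\le Cr^3$ *if* $|\mu-1|\le1/8$,
2) $\|x(\mu)-\mathbf e\|\le Cr\omega^{-2}$ *if* $|\mu-1|\le1/(8\omega)$.

*The same bounds hold for $s(\mu)$.*

*Proof.* By (1), $\|x(e^t)\|\le r(1+e^t)$ for real $t$, so all exponents lie in $[0,1]$. Apply Lemma 1 to the coordinates in an orthonormal basis adapted to the components. Minkowski's integral inequality gives

$$\|x(e^t)-\mathbf e\|\le Cd^2r\qquad(t\in\mathbb C,\ |t|\le1/2).\tag{6}$$

Since $|\log\mu|\le2|\mu-1|$ in our range, the first part follows.

Now let $t\in[-1,1]$, and let $\xi_i$ be the eigenvalues of $e^{-t/2}x(e^t)$. By (1),

$$\sum_i\frac{(\xi_i-1)^2}{\xi_i}=2r(\cosh(t/2)-1)\le rt^2.$$

Hence $\xi_i\le2+rt^2$ and $\sum_i(\xi_i-1)^2\le(1+rt^2)^2$. It follows that

$$\|x(e^t)-\mathbf e\|\le C(1+rt^2)\le Cr\omega^{-2}(1+\omega^2t^2).\tag{7}$$

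Consider $f(t)=(x(e^t)-\mathbf e)/(1-i\omega t)^2$ on the upper half-disc of radius $1/2$, where $|1-i\omega t|^2\ge1+\omega^2|t|^2$. By (7), $\|f\|\le Cr\omega^{-2}$ on the diameter. By (6), $\|f\|\le Cd^2r\omega^{-2}$ on the arc.

For $|t|\le1/4$, the harmonic measure of the arc at $t$ is $\frac2\pi\arg\frac{1+2t}{1-2t}\le C|t|$. Since $\log\|f\|$ is subharmonic, we get $\|f(t)\|\le Cr\omega^{-2}d^{C|t|}$. For $|t|\le1/(4\omega)$, both $d^{C|t|}$ and $|1-i\omega t|$ are bounded by absolute constants. Conjugation covers the lower half-disc, and the argument for $s$ is the same. □

**Lemma 3.** *If $c_0$ is small enough, every $\mu$ on an exponential path is regular.*

*Proof.* Let $(A,R)$ be either $(Cr^3,1/32)$ or $(Cr\omega^{-2},1/(32\omega))$. Take $|\alpha|\le R/2$ and normalize at the target $(1-\alpha)\mu$. By Lemma 2, the holomorphic function

$$v\mapsto x\Big(\frac{1-v}{1-\alpha}\Big)-\mathbf e$$

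has norm at most $A$ for $|v|\le R$. It vanishes at $v=\alpha$. By Cauchy's estimates, the endpoint $(x,s)$ of the Taylor step satisfies

$$\|x-\mathbf e\|,\ \|s-\mathbf e\|\le2A(|\alpha|/R)^{p+1}.$$

We use the first pair $(A,R)$ when $|\alpha|\le c_0r^{-3/(p+1)}$, and the second when $|\alpha|\le c_0/\kappa_p$. Both are admissible for small $c_0$, since $\omega/\kappa_p\le\sqrt2$. In both cases the bound is at most $C(32c_0)^{p+1}\le1/20$. Then $\mu_z=1$ and

$$\|w-\mathbf e\|=\|x-\mathbf e+Q(x^{1/2})(s-\mathbf e)\|\le\tfrac1{20}+\tfrac{21}{400}<\tfrac18.\qquad\square$$

The next lemma transfers this estimate to all problems.

**Lemma 4.** *For every problem over $\mathcal K$, the set $\{\log\mu:\mu\text{ is not regular}\}$ can be covered by $C(\mathcal K,p)$ intervals of length one.*

*Proof.* We parametrize the normalized problems by the orthogonal projector onto $\mathcal L$. These projectors form a compact semialgebraic set, and regularity is a semialgebraic condition on $(\mathcal L,\mu)$. So the set in question has boundedly many components, and it suffices to bound their lengths. Suppose that some problems $\mathcal L_\nu$ have intervals $I_\nu$ of irregular values of $t=\log\mu$, with $|I_\nu|\to\infty$.

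We first extract a limit path. Put

$$T_\nu(t)=Q(x_\nu(e^t)^{1/2}),\qquad B_\nu=T_\nu^{-1}T_\nu',\qquad g_\nu(t,u)=T_\nu(t)^{-1}T_\nu(t+u).$$

The path normalized at $e^t$ is $(g_\nu\mathbf e,\ e^u(g_\nu^*)^{-1}\mathbf e)$. Since $g_\nu g_\nu^*=Q(g_\nu\mathbf e)$, equation (1) gives $\|g_\nu(t,u)\|\le r(1+e^u)$. This also bounds the inverse, which is $g_\nu(t+u,-u)$.

The entries of $g_\nu(t,\cdot)$ and of $B_\nu$ have boundedly many monotonicity intervals, because they are semialgebraic in the exponentials of their arguments. Thus $\int_0^1\|\partial_ug_\nu\|\,du$ is bounded uniformly in $\nu$ and $t$. Since $\partial_ug_\nu=g_\nu B_\nu(t+u)$, so is $\int_t^{t+1}\|B_\nu\|$.

We now shrink $I_\nu$ three times, keeping $|I_\nu|\to\infty$. First, we make all entries of $B_\nu$ monotone on $I_\nu$. Next, we remove a unit interval from each end, after which $B_\nu$ is uniformly bounded. Finally, we split $I_\nu$ into $\lfloor|I_\nu|^{1/2}\rfloor$ equal parts and keep the one on which $B_\nu$ has least total variation. Along a subsequence, $B_\nu$ then converges uniformly on $I_\nu$ to a constant operator $B$.

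Normalize at the midpoint of $I_\nu$, and pass to a subsequence along which the resulting subspaces converge to some $\mathcal L$. Then $g_\nu\to e^{uB}$, so the central path of $\mathcal L$ is

$$x(e^u)=e^{uB}\mathbf e,\qquad s(e^u)=e^ue^{-uB^*}\mathbf e .$$

We claim that this path is exponential. Each coordinate is a finite sum $f(u)=\sum_\lambda f_\lambda(u)e^{\lambda u}$, with nonzero polynomials $f_\lambda$ and complex $\lambda$. It also satisfies a nontrivial polynomial equation $P(e^u,f(u))=0$. All translates $f(u+2\pi ij)$, $j\in\mathbb Z$, solve the same equation, so two of them coincide. Thus $f$ has a period $2\pi iq$ with $q$ a positive integer. This forces each $f_\lambda$ to be constant and each $\lambda$ to be rational.

It remains to count the real eigenvalues of $B$ on a component. In rank different from 2, the dimension is at most $3d^2$. In rank 2, $B$ is a scalar plus an operator $B_0$ that is skew for the Lorentzian form. Eigenvectors of $B_0$ with nonzero real eigenvalues are isotropic, and two of them are orthogonal unless their eigenvalues sum to zero. Orthogonal isotropic vectors are parallel, so $B_0$ has at most three distinct real eigenvalues. This proves the claim.

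By Lemma 3, $\mu=1$ is regular for $\mathcal L$. The directions (3) depend continuously on the projector, so $\mu=1$ is regular for all nearby subspaces. This contradicts the choice of $I_\nu$. □

**Theorem 5.** *Algorithm 1 stops after at most*

$$C\min\{\kappa_p,\ r^{3/(p+1)}\}\log\frac{r\mu^0}{\varepsilon}+C(\mathcal K,p)$$

*iterations. If $p$ is even, Step 3 can be replaced by a step of order $p$ ending in $\mathcal N(\tau,\beta)$, so that $C\kappa_{p+1}\log(r\mu^0/\varepsilon)+C(\mathcal K,p)$ iterations suffice.*

*Proof.* Every iteration lowers $\log\mu$ by at least $\min\{\bar\alpha,1/(4\sqrt r)\}$. By Lemma 4, at most $C(\mathcal K,p)$ iterations start at an irregular $\mu$. Every other iteration lowers $\log\mu$ by at least $\bar\alpha$. This proves the first part.

Let $p$ be even, and define $\bar\alpha$ and regularity for the order $p+1$. Put $\alpha=\bar\alpha/2$, $\chi=1/(1+2^{p+1})\le1/9$ and

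$$(x,s)=(1-\chi)\,z_{p+1}(\mu,\alpha)+\chi\,z_{p+1}(\mu,-2\alpha).$$

The coefficient of $\Delta_{p+1}$ vanishes. So this is a step of order $p$, with $a_1=(1-3\chi)\alpha\ge\bar\alpha/3$. If $\mu$ is regular, both Taylor steps end in $\mathcal N_2(1/8)$. Writing $(x',s')$ for the first of them, we have $x\succeq(1-\chi)x'$ and

$$s\succeq(1-\chi)s'\succeq\tfrac78(1-\chi)(1-\alpha)\mu\,(x')^{-1}\succeq\tfrac78(1-\chi)^2(1-\alpha)\mu\,x^{-1}\succeq\tfrac14\mu\,x^{-1}.$$

Thus $(x,s)\in\mathcal N(\tau,\beta)$. We accept this point whenever it lies in $\mathcal N(\tau,\beta)$ and take the short step otherwise. The count is as before. □

**Remark.** Exact centering is not essential in Algorithm 1. Suppose the iterate is within a small distance $\delta$ of the normalized central point with the same gap. Its NT-scaled Newton operator is then within $C\delta$ of the isometry in (3). By induction, $\|\Delta_j\|\le C_pr^{j/2}$, and the computed direction differs from $\Delta_j$ by at most $C_pr^{j/2}\delta$. By (1), the exact trial points in $\mathcal N_2(1/8)$ have eigenvalues in $[1/(4r),2r]$. So the margin between $\mathcal N_2(1/8)$ and $\mathcal N_2(1/4)$ absorbs the error when $\delta=c_pr^{-C_p}$. Full NT centering steps preserve the gap and converge quadratically [18], so for fixed $p$, $O(\log\log r)$ of them suffice per iteration. We make no such claim for the wide-neighborhood variant.

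## 5. Lower Bounds

### 5.1. First Example and Its Analysis

For a step (4), put $a_0=1$ and $t_v=\frac14\log(1-v)$. For a smooth function $f(t)$, define

$$M(f)=\sum_{j=0}^pa_j\,[v^j]\big(\sqrt{1-v}\,f(t_v)\big),$$

where $[v^j]$ denotes the Taylor coefficient at $v=0$. The linear functional $M$ depends only on $f(0),\dots,f^{(p)}(0)$, and

$$M(e^{-2t})=1,\qquad M(e^{2t})=1-a_1.\tag{8}$$

Both of our examples come from the following lemma.

**Lemma 6.** *Let $D\le d$, and let $F(t)$ be a smooth one-parameter group of real $D\times D$ matrices with*

$$\|F(t)\|_F^2=D+2r\sinh^2t.\tag{9}$$

*Then some problem over $\mathcal K$ has the central path*

$$x(e^{4t})=e^{2t}\big(F(t)^TF(t)\oplus(1,\dots,1)\big)\in\mathbb S^D\oplus\mathbb R^{r-D}.$$

*Every feasible step from any point of this path satisfies*

$$M(\|F(t)u\|^2)\ge0\quad\text{for all }u\in\mathbb R^D.\tag{10}$$

*Proof.* Put $s(\mu)=\mu x(\mu)^{-1}$. By (9),

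$$\langle x(e^{4t}),s(e^{4t'})\rangle=e^{2t+2t'}\big(\|F(t-t')\|_F^2+r-D\big)=\tfrac r2\big(e^{4t}+e^{4t'}\big).$$

Hence $\langle x(\mu)-\mathbf e,s(\mu')-\mathbf e\rangle=0$ for all $\mu,\mu'$. So $(x(\mu),s(\mu))$ is the central path of the normalized problem with $\mathcal L=\operatorname{span}\{x(\mu)-\mathbf e:\mu>0\}$.

We have $uu^T\in\mathcal K$ and

$$\langle uu^T,x(e^{4t})\rangle=e^{2t}\|F(t)u\|^2.\tag{11}$$

This gives (10) for steps from $\mu=1$. Replacing $u$ by $e^{-t'}F(-t')u$ shifts the function (11) by $t'$, which gives (10) for steps from $\mu=e^{4t'}$. □

**Theorem 7.** *Let $d\ge2$ and $r\ge3$. There is a problem over $\mathcal K$ on which, for every $\mu>0$, we have:*

1) *for every $p$, a feasible Taylor step $z_p(\mu,\alpha)$ has $\alpha\le Cr^{-1/(p+1)}$;*
2) *a feasible step of the form (5) from $z(\mu)$ has $a_1\le Cr^{-1/2}$.*

*Proof.* With $b^2=(r-2)/2$, the matrices

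$$F(t)=\begin{pmatrix}e^{-t}&2b\sinh t\\0&e^t\end{pmatrix}$$

form a group satisfying (9). Put $y=M(1)$ and $u=(b(1-y),1)^T$. Then $\|F(t)u\|^2=b^2(e^t-ye^{-t})^2+e^{2t}$. For $a_1\ge0$, (8) and (10) give

$$y^2-(1-a_1)\le\frac2{r-2}.\tag{12}$$

In the first part we may assume $0\le\alpha\le1$, since the gap at a feasible point is nonnegative. Write $\sqrt{1-\alpha}=1-\sum_{j\ge1}\nu_j\alpha^j$, where $\nu_j\ge j^{-3/2}/4$ and $\sum_j\nu_j=1$. Then $y\ge\nu_{p+1}$ and $y-\sqrt{1-\alpha}\ge\nu_{p+1}\alpha^{p+1}$. So (12) yields $\alpha^{p+1}\le32(p+1)^3/(r-2)$.

For $p=2$, we have $y=1-a_1/2-a_2/8$. If $a_1,a_2\ge0$, then (12) gives

$$a_1^2-a_2\le\frac8{r-2}.$$

The two factors in (5) sum to $(2-\theta')\mathbf e$ and their product lies in $\mathcal K$, so both lie in $\mathcal K$. Thus the step $a=(\theta',0)$ is feasible, and $\theta'\le\sqrt{8/(r-2)}$. Taking $a_2=\theta'a_1$ now gives $a_1\le2\sqrt{8/(r-2)}$. □

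### 5.2. Second Example and Its Analysis

The first example misses the logarithm in $\kappa_p$ and does not handle arbitrary step lengths. For both purposes, we build a rapidly varying function into the path. For an integer $N\ge1$, put

$$n=6pN,\qquad\eta=\frac1{6p}\sum_{l=1}^N\frac1l,\qquad \sigma(t)=\operatorname{Im}\prod_{l=1}^N\Big(\cosh\frac tn+i\,\frac Nl\sinh\frac tn\Big)\quad(t\in\mathbb R).$$

This is a real exponential sum with exponents $j/n$, $|j|\le N$.

**Lemma 8.** *We have $\sigma(0)=0$, $\sigma'(0)=\eta$, and $|\sigma^{(j)}(0)|\le\eta^j$ for all $j$. Moreover, $|\sigma(t)|^j\le2\eta|\sinh t|$ for real $t$ and $1\le j\le p$.*

*Proof.* The first two identities are immediate. The Taylor coefficients of the $l$th factor are dominated in modulus by those of $e^{t/(6pl)}$, which gives the bound on the derivatives.

For real $t$, the product has squared modulus at most

$$e^{2N|t|/n}\prod_{l\ge1}\Big(1+\frac{t^2}{(6pl)^2}\Big)\le e^{(2+\pi)|t|/(6p)}\le e^{|t|/p},$$

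by Euler's product for $\sinh$. The arguments of its factors sum to at most $\eta|t|$ in absolute value. Hence $|\sigma(t)|\le\min\{1,\eta|t|\}e^{|t|/(2p)}$, and $|\sigma(t)|^j\le\eta|t|e^{|t|/2}\le2\eta|\sinh t|$. □

The main task is to embed the powers of $\sigma$ in a group that satisfies (9) exactly. For a real polynomial $P(v)=\sum_{j=0}^pP_jv^j$, put $|P|^2=\sum_{j\ge1}P_j^2$. Let $\zeta=\eta\sqrt{8p/r}$.

**Lemma 9.** *Let $13n\le d$ and $C_1n^7\le r$, where $C_1$ is a large absolute constant. There is a group $F$ as in Lemma 6 with the following property. For each $P$ of degree at most $p$, there is a vector $u$ with*

$$\|F(t)u\|^2=P(\sigma(t))^2+\zeta^2|P|^2(1+\varrho(t)),\tag{13}$$

*where $\varrho\ge0$, $\varrho(0)=0$, and $|\varrho^{(j)}(t)|\le C_pn^{p+5}$ for $|t|\le1$ and $1\le j\le p$.*

*Proof.* We proceed in four steps.

*Translations.* For $b\in\{0,1/(2n)\}$, let $V_b$ be the real span of the functions $e^{\lambda t}$ with $\lambda\in(b+\mathbb Z/n)\cap[-1,1]$. Let $U_b=\{\phi\in V_b:\phi(0)=0\}$, so that $\dim U_b\le2n$. Put $|\phi|_*=\sup_te^{-|t|}|\phi(t)|$. By John's ellipsoid theorem, $U_b$ has a Euclidean norm with

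$$|\phi|_*\le\|\phi\|\le\sqrt{2n}\,|\phi|_*.$$

We use orthonormal coordinates for this norm.

On $V_b=\mathbb Re^{b\,\cdot}\oplus U_b$, translation by $t$ has the matrix

$$S_b(t)=\begin{pmatrix}e^{bt}&\ell_b(t)\\0&G_b(t)\end{pmatrix},\qquad \ell_b(t)\phi=\phi(t),\quad G_b(t)\phi=\phi(t+\cdot)-\phi(t)e^{b\,\cdot}.$$

Its determinant is 1, because the exponents of $V_b$ are symmetric about zero. Lemma 1 and Cauchy's estimate, applied to the translates of $\phi\in V_b$, give $|\phi'|_*\le Cn|\phi|_*$. Hence $|G_b^{(j)}(t)\phi|_*\le2(Cn)^je^{|t|}|\phi|_*$. Changing norms and integrating from $t=0$, we obtain

$$\|G_b^{(j)}(t)\|_F\le(Cn)^{j+1}e^{|t|},\quad \|\ell_b(t)\|\le Cn|\sinh t|,\quad \|G_b(t)-e^{bt}I\|_F\le Cn^2|\sinh t|.\tag{14}$$

*The group.* Let $m=2n+p$ and $\gamma=C_2n$, with $C_2$ a large absolute constant. For linear maps $Y_b:\mathbb R^m\to U_b$ to be chosen, put

$$F_b(t)=\begin{pmatrix}e^{bt}&\gamma^{-1}\sqrt{2r}\,\ell_b(t)&\sqrt{2r}\,\ell_b(t)Y_b\\0&G_b(t)&\gamma(G_b(t)-e^{bt}I)Y_b\\0&0&e^{bt}I_m\end{pmatrix}\oplus e^{-bt}I_m .$$

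The first summand arises from $S_b(t)\oplus e^{bt}I_m$ by conjugating with the shear defined by $Y_b$, and then with $\operatorname{diag}(\sqrt{2r},\gamma I,I)$. So $F=F_0\oplus F_{1/(2n)}$ is a one-parameter group. Its size is $D=4n+1+4m\le13n$.

Let $\Theta$ be the block diagonal part of $F$, and put $W(t)=\sinh^2t$. Define

$$E=\gamma^{-2}\sum_b\|\ell_b\|^2+\frac{\|\Theta\|_F^2-D}{2r},\qquad q(\phi)(t)=\phi(t)^2+\frac{\gamma^2}{2r}\|(G_b(t)-e^{bt}I)\phi\|^2\quad(\phi\in U_b).$$

Condition (9) becomes

$$E+\sum_{\phi}q(\phi)=W,\tag{15}$$

where $\phi$ runs over the columns of both maps $Y_b$. All terms lie in the span $\mathcal E$ of the functions $e^{jt/n}$ with $|j|\le2n$.

Since $\det\Theta=1$ and $\Theta(0)=I$, the function $\|\Theta\|_F^2-D$ is nonnegative and has a double zero at 0. By (14), its second derivative is at most $Cn^4e^{2|t|}\le Cn^4W''$. Thus $0\le E\le C(n^2/\gamma^2+n^4/r)W$. Also, $q(\phi)-\phi^2\le C\gamma^2n^5r^{-1}|\phi|_*^2W$. Choosing first $C_2$ and then $C_1$, we get

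$$0\le E\le W/8,\qquad 0\le q(\phi)-\phi^2\le|\phi|_*^2\,W/8.\tag{16}$$

*The columns.* The first $p$ columns of $Y_0$ are $\psi_j=\sigma^j/(4\eta\sqrt p)\in U_0$. Lemma 8 gives $\psi_j^2\le W/(4p)$. By (16), the function $R_0=W-E-\sum_jq(\psi_j)$ lies in $\mathcal E$ and satisfies $W/2\le R_0\le W$.

Suppose that $R_l\in\mathcal E$ and $W/2\le R_l\le W$. With $v=e^{t/n}$, the function $v^{2n}(R_l-W/2)$ is a polynomial in $v$ of degree at most $4n$, and it is nonnegative for $v\ge0$. Every such polynomial has the form $A_1^2+A_2^2+v(A_3^2+A_4^2)$ with real polynomials $A_i$ ([19], Part VI, Problem 45). Leading terms cannot cancel, so $\deg A_1,\deg A_2\le2n$ and $\deg A_3,\deg A_4\le2n-1$. Therefore

$$R_l-W/2=\sum_{i=1}^4\phi_{l,i}^2,$$

with each $\phi_{l,i}$ in $V_0$ or $V_{1/(2n)}$. Since $\phi_{l,i}^2\le W$, each of them lies in the corresponding $U_b$ and has $|\phi_{l,i}|_*\le1/2$. By (16),

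$$R_{l+1}:=2\Big(R_l-\sum_iq(\phi_{l,i})\Big)$$

again lies in $\mathcal E$, between $W/2$ and $W$. Iterating, we obtain

$$R_0=\sum_{l\ge0}2^{-l}\sum_iq(\phi_{l,i}).$$

For each $b$, the sum of the matrices $2^{-l}\phi_{l,i}\phi_{l,i}^T$ over the terms in $U_b$ converges to a positive semidefinite matrix. This matrix is a sum of at most $2n$ matrices $\phi\phi^T$. We take these $\phi$, padded with zeros, as the remaining columns of $Y_b$. Since $q(\phi)$ is linear in $\phi\phi^T$, equation (15) holds.

*The vector $u$.* We take $u$ supported on the first summand of $F_0$, with the three blocks $P_0$, $0$ and $\zeta(P_1,\dots,P_p,0,\dots,0)$. Put $\phi=\sum_{j\ge1}P_j\psi_j$. Since $\sqrt{2r}\,\zeta=4\eta\sqrt p$, equation (13) holds with

$$\varrho(t)=\gamma^2\|(G_0(t)-I)\phi\|^2/|P|^2,$$

or with $\varrho=0$ if $P$ is constant. We have $\|\phi\|^2\le n|P|^2$. So (14) and the Leibniz rule give $|\varrho^{(j)}|\le C_pn^{j+5}$ on $[-1,1]$. □

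We now fix the parameters:

$$N=\big\lceil d^{1/(6p(p+5))}\big\rceil,\qquad k=\lfloor p/2\rfloor,\qquad \bar p=2k+1,\qquad h=\zeta^{1/(k+1)}.$$

Let $d\ge d_p$, where $d_p$ is large in terms of $p$, and recall that $r\ge d$. Then Lemma 9 applies, $\eta\ge1$, and $c_p\omega\le\eta\le C_p\omega$. Also $\zeta\le r^{-1/3}$ and $k+1\le p$. Hence

$$n^{p+5}h\le C_pd^{-1/(6p)},\qquad h/\eta\le C_p/\kappa_{\bar p}.\tag{17}$$

In particular, $n^{p+5}h$ can be made smaller than any given $c_p$ by increasing $d_p$.

**Lemma 10.** *Let $d\ge d_p$. For every feasible step of order $p$ on the problem of Lemma 9, we have $0\le M(1)\le2$, and for smooth $f$:*

$$|M(f)-M(1)f(0)|\le C_p\,\frac h\eta\,\max_{1\le j\le p}|f^{(j)}(0)|.$$

*Proof.* Put $m_j=M((\sigma/h)^j)$ and $\bar m=\max_{0\le j\le p}|m_j|$. Then $m_j=0$ for $j>p$. Taking $P=1$ in (10) and (13) gives $m_0\ge0$.

By Lemma 8, $\sigma$ is a power series in $\eta t$ with leading term $\eta t$ and coefficients of modulus at most 1. Inverting this series gives $(\eta t)^i=\sum_{j=i}^pb_{ij}\sigma^j+O(t^{p+1})$ with $|b_{ij}|\le C_p$. So $|M(t^i)|\le C_p\bar m(h/\eta)^i$, and

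$$|M(f)-m_0f(0)|\le C_p\,\bar m\,\frac h\eta\max_{1\le j\le p}|f^{(j)}(0)|.\tag{18}$$

Let $H=(m_{i+j})_{i,j=0}^{k+1}$. For a unit vector $\xi$, take $P(v)=\sum_{j=0}^{k+1}\xi_j(v/h)^j$. Then $M(P(\sigma)^2)=\xi^TH\xi$ and $\zeta^2|P|^2\le1$. By (10), (13) and (18),

$$\lambda_{\min}(H)\ge-m_0-C_pn^{p+5}h\,\bar m.\tag{19}$$

On the other hand, every vector $(m_0,\dots,m_p)$, extended by zeros, satisfies

$$\bar m\le C_p\big(|m_0|+\max\{0,-\lambda_{\min}(H)\}\big).\tag{20}$$

By homogeneity and compactness, it suffices to show that $m_0=0$ and $H\succeq0$ force $\bar m=0$. In that case row 0 of $H$ vanishes. If rows $0,\dots,i-1$ vanish and $i\le k$, then $m_j=0$ for $j\le i+k$. Hence $m_{2i}=0$, and row $i$ vanishes too. So $m_j=0$ for all $j\le2k+1$, which proves (20).

By (17), (19) and (20), we have $\bar m\le C_pm_0$. Applying (18) to $f=e^{-2t}$ and using (8) gives $|1-m_0|\le C_phm_0\le m_0/2$. Thus $m_0\le2$, and (18) becomes the asserted estimate. □

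We can now state the main lower bound. Recall that $\bar p=p$ for odd $p$ and $\bar p=p+1$ for even $p$.

**Theorem 11.** *Let $p\ge1$ and $d\ge2$. There is a strictly feasible problem over $\mathcal K$ with the following properties.*

1) *For every $\mu>0$, a feasible Taylor step $z_p(\mu,\alpha)$ has $\alpha\le C_p/\kappa_p$.*
2) *If $d\ge d_p$, every feasible step of order $p$ from any central point has $a_1\le C_p/\kappa_{\bar p}$, whatever its step lengths.*
3) *If $d\ge d_p$, then $\log\mu_z$ varies by at most $C_p/\kappa_{\bar p}$ along any polynomial arc of degree at most $p$ contained in $\mathcal N_2(1/4)$.*

*Proof.* If $d<d_p$, only the first part is asserted. It follows from Theorem 7, since $\omega\le C_p$, and it is trivial for $r=2$. So let $d\ge d_p$ and take the problem of Lemma 9.

*Second part.* By (8), $a_1=M(e^{-2t}-e^{2t})$. Lemma 10 and (17) give $|a_1|\le C_ph/\eta\le C_p/\kappa_{\bar p}$.

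*First part.* Let $\alpha>0$ and $y=\eta\alpha$. We have just shown that $y\le C_ph$, so $y$ is small. By Lemma 8, $\sigma_*:=\sigma(t_\alpha)\le-y/8$.

The function $v\mapsto\sqrt{1-v}\,(\sigma(t_v)-\sigma_*)^2$ is holomorphic and bounded by $C$ for $|v|\le1/(2\eta)$. It vanishes at $v=\alpha$, so Cauchy's estimates give

$$|M((\sigma-\sigma_*)^2)|\le C_py^{p+1}.$$

Moreover, $M((-\sigma)^p)=(y/4)^p$ and $M(\sigma^j)=0$ for $j>p$. Take $P(v)=\delta(v-\sigma_*)-(-v)^p$, where $\delta\in(0,1)$ is small in terms of $p$. Then

$$M(P(\sigma)^2)=\delta^2M((\sigma-\sigma_*)^2)+2\delta\sigma_*(y/4)^p\le(C_p\delta^2-4^{-p-1}\delta)\,y^{p+1}\le-c_py^{p+1}.$$

Here $|P|^2\le4$, and $M(1+\varrho)\le3$ by Lemma 10 and (17). So (10) and (13) give $y^{p+1}\le C_p\zeta^2\le C_p\eta^2/r$. Hence

$$\alpha\le C_p(r\eta^{p-1})^{-1/(p+1)}\le C_p/\kappa_p.$$

*Third part.* Let $T_{k+1}$ be the Chebyshev polynomial, and put $P(v)=T_{k+1}(v/(Ah))$ with $A\ge1$. Then $\zeta^2|P|^2\le C_pA^{-2}$. We fix $A$, depending only on $p$, so that this is at most $1/100$.

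Suppose that $t=\frac14\log\mu_z$ covers an interval of length $4Ah/\eta$ along the arc. By the shift in the proof of Lemma 6, we may take this interval to be $|t|\le2Ah/\eta$. For large $d_p$, we have on this interval

$$\sigma'\ge\eta/2,\qquad 0\le\varrho\le1,\qquad 1/2\le e^{2t}\le2.$$

Thus $\sigma/(Ah)$ increases through $[-1,1]$. By (13), the function (11) is at least $1/2$ where $\sigma/(Ah)$ is one of the $k+2$ extremal points of $T_{k+1}$. It is at most $1/25$ at the $k+1$ zeros between them.

By continuity, the arc has $2k+3$ successive points with these values of $t$, in order. By (2), $\langle uu^T,x\rangle$ is alternately at least $1/4$ and at most $2/25$ at these points. So $\langle uu^T,x\rangle-1/8$ changes sign at least $2k+2>p$ times. This is impossible for a polynomial of degree at most $p$. □

The bounds of Theorem 11 hold at every $\mu$. For $r$ large in terms of $p$, reducing the gap from $r\mu^0$ to $\varepsilon$ on this problem therefore takes at least $c_p\kappa_p\log(r\mu^0/\varepsilon)$ Taylor steps, each followed by centering at the same gap. For $d\ge d_p$, it takes at least $c_p\kappa_{\bar p}\log(r\mu^0/\varepsilon)$ such steps with arbitrary step lengths. Both bounds match Theorem 5.

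## 6. Concluding Remarks

We determined the worst-case coefficient of $\log\varepsilon^{-1}$, as $\varepsilon\to0$, for Mehrotra-type steps of fixed order from the central path. For nonpolyhedral cones of large rank, the first cases are as follows.

| Step from the central path | Order of the coefficient |
|---|---|
| Predictor only | $r^{1/2}$ |
| Damped corrector of [7] | at least $r^{1/2}$ |
| One corrector, Taylor step | $(r\log d)^{1/3}$ |
| Two correctors, Taylor step | $r^{1/4}(\log d)^{1/2}$ |
| One or two correctors, best step lengths, large $d$ | $r^{1/4}(\log d)^{1/2}$ |

By Theorems 5 and 7, $\Theta(\log r)$ correctors are necessary and sufficient for Taylor steps on these cones to have a coefficient independent of the rank.

Three questions remain open. First, the additive term in Theorem 5 comes from a compactness argument and may be very large, so we have not improved the bound of [7] at moderate accuracy. Second, our lower bounds do not cover methods that move through the wide neighborhood without centering, which includes the algorithms of [7] after they leave the path. Third, the exact order for separate step lengths is not determined here for small $d$, in particular for products of second-order cones.

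## References

[1] Mehrotra, S. (1992) On the Implementation of a Primal-Dual Interior Point Method. *SIAM Journal on Optimization*, **2**, 575-601.

[2] Monteiro, R.D.C., Adler, I. and Resende, M.G.C. (1990) A Polynomial-Time Primal-Dual Affine Scaling Algorithm for Linear and Convex Quadratic Programming and Its Power Series Extension. *Mathematics of Operations Research*, **15**, 191-214.

[3] Zhang, Y. and Zhang, D. (1995) On Polynomiality of the Mehrotra-Type Predictor-Corrector Interior-Point Algorithms. *Mathematical Programming*, **68**, 303-318.

[4] Hung, P.-F. and Ye, Y. (1996) An Asymptotical $O(\sqrt nL)$-Iteration Path-Following Linear Programming Algorithm That Uses Wide Neighborhoods. *SIAM Journal on Optimization*, **6**, 570-586.

[5] Ai, W. and Zhang, S. (2005) An $O(\sqrt nL)$ Iteration Primal-Dual Path-Following Method, Based on Wide Neighborhoods and Large Updates, for Monotone LCP. *SIAM Journal on Optimization*, **16**, 400-417.

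[6] Liu, C., Shang, Y. and Liu, H. (2016) An $O(\sqrt nL)$ Iteration Mehrotra-Type Predictor-Corrector Algorithm for Monotone Linear Complementarity Problem. *Optimization Letters*, **10**, 619-634.

[7] Sayadi Shahraki, M. and Mahdavi-Amiri, N. (2026) Mehrotra-Type Predictor-Corrector Algorithms for Symmetric Cone Programming in a Wide Neighborhood of the Central Path. *American Journal of Operations Research*, **16**, 119-139.

[8] Todd, M.J. and Ye, Y. (1996) A Lower Bound on the Number of Iterations of Long-Step Primal-Dual Linear Programming Algorithms. *Annals of Operations Research*, **62**, 233-252.

[9] Deza, A., Nematollahi, E. and Terlaky, T. (2008) How Good Are Interior Point Methods? Klee-Minty Cubes Tighten Iteration-Complexity Bounds. *Mathematical Programming*, **113**, 1-14.

[10] Allamigeon, X., Benchimol, P., Gaubert, S. and Joswig, M. (2018) Log-Barrier Interior Point Methods Are Not Strongly Polynomial. *SIAM Journal on Applied Algebra and Geometry*, **2**, 140-178.

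[11] Ye, Y., Güler, O., Tapia, R.A. and Zhang, Y. (1993) A Quadratically Convergent $O(\sqrt nL)$-Iteration Algorithm for Linear Programming. *Mathematical Programming*, **59**, 151-162.

[12] Basu, S. and Mohammad-Nezhad, A. (2023) On the Complexity of Analyticity in Semi-Definite Optimization. arXiv:2301.06257.

[13] Mohammad-Nezhad, A., Sampourmahani, P. and Terlaky, T. (2026) Ramification of Weighted Central Paths and Super-Linear Interior-Point Methods for Semi-Definite Optimization. arXiv:2611.07080.

[14] Mizuno, S., Todd, M.J. and Ye, Y. (1993) On Adaptive-Step Primal-Dual Interior-Point Algorithms for Linear Programming. *Mathematics of Operations Research*, **18**, 964-981.

[15] Nevai, P. and Totik, V. (1986) Weighted Polynomial Inequalities. *Constructive Approximation*, **2**, 113-127.

[16] Faraut, J. and Korányi, A. (1994) Analysis on Symmetric Cones. Oxford University Press.

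[17] Bochnak, J., Coste, M. and Roy, M.-F. (1998) Real Algebraic Geometry. Springer.

[18] Gu, G., Zangiabadi, M. and Roos, C. (2011) Full Nesterov-Todd Step Infeasible Interior-Point Method for Symmetric Optimization. *European Journal of Operational Research*, **214**, 473-484.

[19] Pólya, G. and Szegő, G. (1976) Problems and Theorems in Analysis II. Springer.
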